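# When Do the Vehicles Arrive? Sampled Receding-Horizon Routing with Affine Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benenati and Grammatico route fleets by repeatedly solving a finite-horizon game and letting each vehicle draw its next road from the equilibrium. For affine latencies, they prove that the mean dynamics converge to the destinations. Their algorithm, however, re-plans from the sampled positions, and we ask whether the vehicles then arrive. We assume affine latencies and a linear terminal cost that meets their stability condition. Let $T$ be the horizon, $\kappa$ the largest delay that one vehicle adds to a road, and $\tau$ the smallest free-flow time.

If $T\kappa<\varphi\tau$, where $\varphi\approx1.618$ is the golden ratio, the expected number of travelling vehicles decays geometrically on every network. For a single vehicle, $\varphi$ can be replaced by $2$. If $(T-3)\kappa\ge2\tau$, there are networks of size polynomial in $L$ on which, with high probability, nobody arrives for $e^{\Omega(L)}$ steps. Neither a longer horizon nor a larger terminal weight helps on these networks. If $(T-15)\kappa\ge15750\,\tau$, there are networks on which nine fleets of any prescribed common size circulate forever, whatever the draws. A surcharge of $T\kappa/\varphi$ per road in the planning model always restores convergence.

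**Index Terms:** Traffic control, potential games, receding-horizon control, stochastic stability.

## I. Introduction

A routing service can spread a fleet over a network by broadcasting turning probabilities. It can also observe where the vehicles went and compute new probabilities. Algorithm 2 of Benenati and Grammatico [1] combines the two: it solves a routing game, samples one move per vehicle, and starts again from the empirical distribution. The stability theorem of [1] concerns a different closed loop, in which the next state is the *expected* distribution. We study whether that guarantee survives the sampling.

*Related work:* A game potential serves as a Lyapunov function in [1] and [2], and in [3] for the nominal trajectories of a game with additive disturbances. Without a potential, receding-horizon games can be unstable [4], and extending the horizon may not stabilize them [5]. Graf, Harks and Sering [6] construct adaptive traffic flows that cycle forever, in a deterministic queueing model where users react to current delays. Our examples have a convex potential and stable mean dynamics, so their failure is due to sampling.

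The error of replacing random loads by their means is studied for a single play in [1, Prop. 1] and [7]. Re-solving a mean model from the observed state is known to be nearly optimal for large populations over a fixed finite horizon [8]. These results do not control errors that accumulate over an unbounded number of steps. To our knowledge, neither an arrival guarantee nor a counterexample was available for the sampled algorithm of [1].

*Contributions:* We use the affine model of [1], with the linear terminal cost of its numerical study and no local stage cost.

- In Section IV, we prove geometric convergence for horizons below $\varphi\tau/\kappa$, and below $2\tau/\kappa$ for one vehicle. The proof shows that re-planning either cancels part of the sampling noise or makes the next draw less noisy.
- In Section V-A, we construct exponentially long delays for horizons of at least $2\tau/\kappa+3$. This locates the worst-case critical horizon within three steps for one vehicle, and asymptotically within a factor $1.24$ for any number of vehicles.
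- In Section V-B, we show that nine fleets can be trapped forever once the horizon is at least $15750\,\tau/\kappa+15$. A single vehicle cannot be trapped.

The proofs are in the Appendix.

## II. Notation

We write $\varphi:=(1+\sqrt5)/2$, so that $1/\varphi=1/(1+1/\varphi)$. Closed-loop time is denoted by $t$, and stages of the prediction by $h\in\{1,\dots,T\}$. The seminorm $\|\cdot\|$ is the one induced by (2) below.

*Probability theory:* For a random vector $Y$, we set $\operatorname{Var}(Y):=\mathbb E\|Y-\mathbb EY\|^2$.

## III. Receding-horizon routing with sampled moves

### A. The finite-horizon game

The road network is a strongly connected directed graph with a self-loop at every node. There are $N$ fleets of $V$ vehicles each. The vehicles of fleet $i$ have a common origin and a common destination $d_i$. At each step, a vehicle crosses one edge and pays its latency.

**Assumption 1.** An edge $e$ carrying $X$ vehicles has latency $\tau_e+\kappa_eX$. On self-loops, $\tau_e=\kappa_e=0$. On all other edges, $\tau_e>0$ and $\kappa_e\ge0$.

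We call $\tau_e$ the *free-flow time* and $\kappa_e$ the *slope*. Let $\bar\kappa:=\max_e\kappa_e$, and let $\tau_{\min}$ be the least positive free-flow time. Let $\mu_i(a)$ be the free-flow distance from node $a$ to $d_i$, and set $\bar\mu:=\max_{i,a}\mu_i(a)$.

A *state* $s$ lists the position $s_v$ of every vehicle $v$. We denote by $n(s)$ the number of vehicles that are not at their destinations. A *route* of fleet $i$ is a walk of $T$ edges that uses no self-loop except the one at $d_i$. We identify it with its incidence vector, indexed by fleet, stage and edge.

A *plan* at $s$ is a sum $x=\sum_vx_v$, where $x_v$ is a convex combination of routes of $v$'s fleet starting at $s_v$. Thus $x^i_{h,e}$ is the expected number of vehicles of fleet $i$ on edge $e$ at stage $h$. We set $X_{h,e}:=\sum_ix^i_{h,e}$.

A plan defines a Markov policy: at stage $h$, a vehicle of fleet $i$ chooses among the outgoing edges $e$ with probabilities proportional to $x^i_{h,e}$. From now on, $x_v$ is the expected route of $v$ under this policy. Flow conservation ensures that these vectors still sum to $x$. A route is *used* if some vehicle follows it with positive probability.

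Fleet $i$ minimizes

$$
J_i(x):=\sum_{h,e}x^i_{h,e}(\tau_e+\kappa_eX_{h,e})+\gamma\sum_{(a,b)}\mu_i(b)\,x^i_{T,(a,b)}. \tag{1}
$$

**Assumption 2.** The terminal weight satisfies
$$\gamma\ge\gamma_0:=1+\frac{\bar\kappa V(N+1)}{2\tau_{\min}}.$$

**Remark 1.** This is the receding-horizon game of [1], with flows and costs multiplied by $V$. The slopes $k_e$ used there are related to ours by $\kappa_e=k_e/(NV)$. Assumption 2 is the terminal-weight condition of [1, Thm. 1]. That theorem states that the mean dynamics are asymptotically stable at the state where everybody has arrived. It applies to every network in this paper.

Let $c(x)$ be the linear part of $\sum_iJ_i(x)$, which consists of the free-flow and terminal costs. Define

$$
\langle x,y\rangle:=\frac12\sum_{h,e}\kappa_e\Big(X_{h,e}Y_{h,e}+\sum_ix^i_{h,e}y^i_{h,e}\Big),
\qquad p(x):=c(x)+\|x\|^2, \tag{2}
$$

where $Y_{h,e}:=\sum_iy^i_{h,e}$. The function $p$ is the potential found in [1]. Every route $r$ satisfies $\|r\|^2\le T\bar\kappa$. The *marginal cost* of a route $r$ of fleet $i$ is

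$$
c(r)+\sum_{(h,e)\in r}\kappa_e\big(X_{h,e}+x^i_{h,e}\big).
$$

We record some standard properties of Nash equilibria (NE).

**Lemma 1.** *Let Assumption 1 hold and fix a state.*

1. *The NE are the minimizers of $p$. For an NE $x$ and any plan $y$,*
$$p(x)\le p(y)-\|y-x\|^2. \tag{3}$$
2. *A plan is an NE if and only if every used route has least marginal cost among its fleet's routes from the same node.*
3. *All NE have the same flows $x^i_{h,e}$ on edges with positive slope.*
4. *At an NE, no used route leaves its destination after reaching it.*

### B. The closed loop

**Algorithm 1** (Algorithm 2 of [1]). For $t=0,1,\dots$:

1. Compute an NE at the current state.
2. Move each vehicle by one edge, drawn independently from the first stage of the NE policy.
3. Take the resulting positions as the next state.

We write $n_t$ for the number of travelling vehicles at time $t$. All results below hold for every rule that selects among multiple NE, including rules that depend on the past.

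## IV. Arrival below a critical horizon

Sampling replaces each vehicle's mixture of routes by a more concentrated one. Bounding this effect by its variance allows $p$ to increase by $T\bar\kappa$ per vehicle and step. The first stage of the plan compensates for an increase of $\tau_{\min}$. To improve on this comparison, we bound the influence of one vehicle on the next equilibrium.

**Lemma 2.** *Let Assumption 1 hold and let $x$ be an NE. Let $z$ minimize $p$ over the plans of all vehicles except $v$. Then $\|x-z\|\le\|x_v\|$.*

The new equilibrium can therefore retain much of a vehicle's sampling noise only if that vehicle's new plan is concentrated. A concentrated plan, in turn, has less variance. We account for both effects through

$$
U(x):=p(x)-\lambda\sum_v\|x_v\|^2. \tag{4}
$$

A similar subtraction of individual squares appears in the expectation of Rosenthal's potential [9] under independent mixed strategies.

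**Lemma 3.** *Let Assumptions 1 and 2 hold. Take $\lambda=\omega=1/\varphi$. If $N=V=1$, one may instead take $\lambda=1$ and $\omega=1/2$. Let $x$ be the NE selected at state $s$, and let $x^+$ be the next one. Then*

$$
\tau_{\min}n(s)\le U(x)\le\gamma\bar\mu\,n(s), \tag{5}
$$

*and, conditionally on the past,*

$$
\mathbb E\,U(x^+)\le U(x)-(\tau_{\min}-\omega T\bar\kappa)\,n(s). \tag{6}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that $\delta:=\tau_{\min}-T\bar\kappa/\varphi>0$. From every initial state, Algorithm 1 satisfies*

$$
\mathbb E\,n_t\le\frac{\gamma\bar\mu}{\tau_{\min}}\Big(1-\frac{\delta}{\gamma\bar\mu}\Big)^tn_0,
\qquad
\sum_{t\ge0}\mathbb E\,n_t\le\frac{\gamma\bar\mu}{\delta}\,n_0 .
$$

*In particular, all vehicles arrive in finite time almost surely. If $N=V=1$, the same holds with $\delta:=\tau_{\min}-T\bar\kappa/2$ whenever this is positive.*

In the units of [1], with $\bar k:=\max_ek_e$, the general condition reads

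$$
NV>\frac{T\bar k}{\varphi\,\tau_{\min}}.
$$

It asks for a number of vehicles proportional to the horizon. When there are fewer, Theorem 1 can be applied to a modified planning model.

**Corollary 1.** *Let Assumption 1 hold. Add $\beta:=T\bar\kappa/\varphi$ to the free-flow time of every non-loop edge in (1), and compute $\mu_i$, $\bar\mu$ and $\gamma_0$ from the modified times. For all $N,V,T$ and $\gamma\ge\gamma_0$, all vehicles arrive almost surely, and $\sum_t\mathbb E\,n_t\le\gamma\bar\mu n_0/\tau_{\min}$, where $\tau_{\min}$ refers to the original network.*

## V. Failure above the critical horizon

### A. Exponentially long delays

The following example explains the constant $2$. A lone vehicle can follow a road of total slope $K$. It can also take one of many disjoint detours, each longer by $K$ in free-flow time. Spreading over the detours makes their predicted congestion negligible. If $\alpha$ is the probability of staying on the road, the planner minimizes approximately $K\alpha^2+K(1-\alpha)$, and chooses $\alpha=1/2$.

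After the draw, the whole vehicle is on a single road again, and it may face the same choice. Each step then lengthens its remaining journey by $K/2$ on average, while covering a free-flow time of only $\tau_{\min}$. The next theorem realizes this situation with $K$ close to $T_0\kappa$.

**Theorem 2.** *Fix $N,V\ge1$, numbers $\tau,\kappa>0$, and an integer $T_0$ with*
$$(T_0-3)\kappa\ge2\tau.$$
*There are a constant $\nu>0$ and, for all large $L$, networks with the following properties.*

1. *They satisfy Assumption 1 with $\tau_{\min}=\tau$ and $\bar\kappa=\kappa$. Their sizes and free-flow times are polynomial in $L$. All fleets share one origin and one destination.*
2. *Under Algorithm 1, the probability that some vehicle arrives within $e^{\nu L}$ steps is $O(1/L)$, uniformly over all horizons $T\ge T_0$ and all $\gamma\ge\gamma_0$.*

**Remark 2.** For fixed $\gamma$ and $\delta$, Theorem 1 gives an expected arrival time that is polynomial in the network size and free-flow times. For one vehicle, Theorems 1 and 2 thus leave only three integer horizons undecided. Applying Theorem 2 with $\tau+\beta$ in place of $\tau$ also shows that a uniform surcharge $\beta\le(T-3)\kappa/2-\tau$ does not prevent exponential delays. The surcharge of Corollary 1 is therefore within a factor $2/\varphi<1.24$ of the smallest possible one, asymptotically as $T\to\infty$.

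### B. Permanent circulation

A lone vehicle can be delayed, but it does eventually arrive.

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $N=V=1$. For every horizon, the vehicle arrives almost surely.*

With several fleets, a second effect appears. A fleet whose plan is spread over many roads occupies at most $V$ of them after sampling. This frees the other roads and makes them attractive to later fleets. Those fleets can then crowd out the first one, which postpones its arrival. If the fleets take turns in these roles, the postponement never ends.

**Theorem 3.** *Let $N=9$, $V\ge1$, $T\ge16$ and $\tau,\kappa>0$, with*
$$(T-15)\kappa\ge15750\,\tau.$$
*There is a network satisfying Assumption 1, with $\tau_{\min}=\tau$ and $\bar\kappa=\kappa$, on which no vehicle ever arrives under Algorithm 1. This holds for every $\gamma\ge\gamma_0$ and every outcome of the draws.*

**Remark 3.** The proof only uses that each vehicle takes an edge on which its fleet has positive first-stage flow. The conclusion therefore also holds for correlated sampling and for deterministic rounding with this property.

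## VI. Conclusion

In the routing scheme of [1], stability of the mean dynamics does not imply that the vehicles arrive. For affine latencies and a linear terminal cost, the worst-case critical horizon is of order $\tau_{\min}/\bar\kappa$, both for fast arrival and, with nine fleets, for almost-sure arrival. A uniform planning surcharge removes the restriction on the horizon.

For fast arrival, the leading constant is exactly $2$ with one vehicle. With several vehicles we have only shown that it lies in $[\varphi,2]$. The constant in Theorem 3 is not optimized. Both lower bounds use specially constructed networks and make no claim about typical ones.

## Appendix

### A. Proofs of Section III

*Proof of Lemma 1:* The gradients of $p$ and $J_i$ with respect to $x^i$ coincide. The function $p$ is convex, each $J_i$ is convex in $x^i$, and the set of plans is a product over fleets. Hence being an NE and minimizing $p$ are both equivalent to

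$$
c(y-x)+2\langle x,y-x\rangle\ge0\quad\text{for all plans }y. \tag{7}
$$

Expanding $p(y)-p(x)$ gives (3). Condition (7) is linear in $y$ and separates over vehicles, which gives item 2. By (3), two NE satisfy $\|x-y\|=0$, which gives item 3. Finally, staying at the destination has zero marginal cost and leaving it has positive marginal cost. Item 4 thus follows from item 2. ∎

### B. Proofs of Section IV

*Proof of Lemma 2:* Set $g:=x-z$. The vector $z+x_v$ is a plan for all vehicles, and $x-x_v$ is a plan for all vehicles except $v$. Apply (7) to the first vector at $x$, and its analogue to the second vector at $z$. Adding the two inequalities gives $\langle g,x_v-g\rangle\ge0$. Hence $\|g\|^2\le\|g\|\,\|x_v\|$. ∎

*Proof of Lemma 3:* The first two steps adapt the shifted-plan argument of model predictive control [10], as used in [1].

*Step 1: bounds on $U$.* Let $w^i_e$ be the flows at one stage and set $W_e:=\sum_iw_e^i$. Since $W_e\le NV$ and $w^i_e\le V$, Assumption 2 gives

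$$
\sum_e\Big[\tau_eW_e+\frac{\kappa_e}2\Big(W_e^2+\sum_i(w^i_e)^2\Big)\Big]\le\gamma\sum_e\tau_eW_e. \tag{8}
$$

If all flow moves along shortest free-flow paths, the right-hand side equals the decrease in terminal cost. The plan that follows these paths for $T$ stages therefore has potential at most $\gamma\bar\mu\,n(s)$. Since $U(x)\le p(x)$ and $x$ minimizes $p$, the upper bound in (5) follows.

Nonnegative vectors have nonnegative inner products, so $\|x\|^2\ge\sum_v\|x_v\|^2$. As $\lambda\le1$, we obtain $U(x)\ge c(x)\ge\tau_{\min}n(s)$.

*Step 2: shifting the plan.* Condition on the past. Draw an entire route $r_v$ for each vehicle, independently, from the policy of $x$. We take the first edges of these routes as the moves of Algorithm 1.

Obtain $y_v$ from $r_v$ by deleting the first edge and appending the next edge of a shortest free-flow path, or the self-loop if $r_v$ ends at the destination. Then $y:=\sum_vy_v$ is a plan at the next state. Set

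$$
\tilde x_v:=\mathbb Ey_v,\qquad \tilde x:=\sum_v\tilde x_v,\qquad
\tilde U:=p(\tilde x)-\lambda\sum_v\|\tilde x_v\|^2 .
$$

Deleting the first stage lowers (4) by at least $\tau_{\min}n(s)$, by the lower-bound argument of Step 1 applied to that stage. Appending the last stage does not increase $p$, by (8), and does not decrease any $\|x_v\|^2$. Therefore

$$
\tilde U\le U(x)-\tau_{\min}n(s). \tag{9}
$$

Vehicles that have arrived stay at their destinations, by Lemma 1. Hence

$$
\sum_v\|y_v\|^2\le T\bar\kappa\,n(s). \tag{10}
$$

It remains to prove that $\mathbb EU(x^+)\le\tilde U+\omega\sum_v\mathbb E\|y_v\|^2$.

*Step 3: one vehicle.* If $N=V=1$ and $\lambda=1$, then $U=c$. By (3),

$$
c(x^+)\le c(y)+\|y\|^2-\|y-x^+\|^2-\|x^+\|^2\le c(y)+\tfrac12\|y\|^2 .
$$

Taking expectations gives the claim with $\omega=1/2$.

*Step 4: the general case.* By (3) and independence,

$$
\mathbb E\,p(x^+)\le p(\tilde x)+\sum_v\operatorname{Var}(y_v)-\mathbb E\|y-x^+\|^2. \tag{11}
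$$

We bound the last term by Hájek's projection [11]. Let $Z:=y-x^+$ and $Z_v:=\mathbb E[Z\mid r_v]-\mathbb EZ$. The vectors $Z_v$ are independent and centered, and $\mathbb E\langle Z,Z_v\rangle=\mathbb E\|Z_v\|^2$. Expanding $\mathbb E\|Z-\sum_vZ_v\|^2\ge0$ gives

$$
\mathbb E\|Z\|^2\ge\sum_v\mathbb E\|Z_v\|^2. \tag{12}
$$

Let $z^{(v)}$ minimize $p$ at the next state with vehicle $v$ removed. We choose it as a fixed function of the other vehicles' positions, so it is independent of $r_v$. Set $g_v:=\mathbb E[x^+-z^{(v)}\mid r_v]$. Then $Z_v$ differs from $y_v-g_v$ by a constant. Moreover, Jensen's inequality and Lemma 2 bound $\mathbb E\|g_v\|^2$ by $\mathbb E\|x^+_v\|^2$. Thus

$$
\mathbb E\|Z_v\|^2=\operatorname{Var}(y_v-g_v),\qquad
\operatorname{Var}(g_v)\le\mathbb E\|x^+_v\|^2. \tag{13}
$$

Combining (4) and (11)–(13), and using $\|a-b\|^2+\lambda\|b\|^2\ge\frac{\lambda}{1+\lambda}\|a\|^2$, we find

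$$
\begin{aligned}
\mathbb EU(x^+)&\le p(\tilde x)+\sum_v\big[\operatorname{Var}(y_v)-\operatorname{Var}(y_v-g_v)-\lambda\operatorname{Var}(g_v)\big]\\
&\le p(\tilde x)+\frac1{1+\lambda}\sum_v\big(\mathbb E\|y_v\|^2-\|\tilde x_v\|^2\big).
\end{aligned}
$$

For $\lambda=1/\varphi$ we have $1/(1+\lambda)=\lambda$, so the last expression equals $\tilde U+\varphi^{-1}\sum_v\mathbb E\|y_v\|^2$. Together with (9) and (10), this proves (6). ∎

*Proof of Theorem 1:* Let $U_t$ be the value of (4) at time $t$. By Lemma 3,

$$
\mathbb EU_{t+1}\le\mathbb EU_t-\delta\,\mathbb En_t\le\Big(1-\frac{\delta}{\gamma\bar\mu}\Big)\mathbb EU_t .
$$

Iterating and applying (5) gives the first bound. Summing the first inequality over $t$ gives the second. In particular, $\sum_tn_t$ is finite almost surely. ∎

### C. Proofs of Section V

*Proof of Theorem 2:* Constants in $O(\cdot)$ depend only on $N,V,T_0,\tau,\kappa$. Let $S:=T_0-1$. Let $Q$ be a large integer, to be fixed independently of $L$. Define

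$$
m:=L^2,\qquad \varepsilon:=\frac{2T_0\kappa}{m},\qquad \eta:=\frac{S\tau+\varepsilon}{Q},\qquad
H:=\tau+\frac{L\eta+T_0\tau+2T_0\kappa}{\gamma_0-1},
$$

$$
\Delta_j:=\Big\lceil\frac{Q}{S\tau}\big((j-1)\kappa-(T_0-j)\tau\big)\Big\rceil\quad(1\le j\le S),
\qquad D:=\max_j|\Delta_j| .
$$

Note that $\Delta_1=-Q$ and $\Delta_S>0$.

*Step 1: the network.* A *block* has $m$ lanes at each level $l\in\{0,\dots,L\}$. A lane is a path through positions $S,S-1,\dots,1$ and then to the destination $d$. Its last edge has free-flow time $H+l\eta$ and slope $0$. Its other edges have free-flow time $\tau$ and slope $\kappa$.

From position $j$ of a lane at level $l$, a *ramp* leads to position $S$ of each lane at level $l+\Delta_j$, if that level exists. Ramps are single edges with free-flow time $\tau$ and slope $0$.

Take $L$ blocks that share only $d$. Join the origin to position $S$ of the first level-$L$ lane in each block, by an edge with free-flow time $\tau$ and slope $\kappa$. For strong connectivity, join $d$ to every other node by an edge with free-flow time $\tau$ and slope $0$. By Lemma 1, these last edges are never used, and we disregard routes that contain them.

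By symmetry and item 3 of Lemma 1, each vehicle initially chooses a block uniformly. With probability $1-O(1/L)$, all vehicles choose different blocks. On this event the potential separates over vehicles at all later times. It thus suffices to study a lone vehicle in one block.

*Step 2: route costs.* Let $\psi(l,j):=H+l\eta+(j-1)\tau$ be the free-flow time from position $j$ along a level-$l$ lane to $d$. Following the current lane has marginal cost at most $H+L\eta+T_0\tau+2T_0\kappa<\gamma H$. A route that does not end at $d$ has terminal cost at least $\gamma H$. Hence all used routes end at $d$.

Define the *excess* of a ramp from position $j$ by

$$
\chi_j:=\tau+\psi(l+\Delta_j,S)-\psi(l,j)=(T_0-j)\tau+\Delta_j\eta .
$$

A route from $(l,j)$ to $d$ has free-flow time $\psi(l,j)$ plus the sum of its excesses. We have

$$
\chi_1=-\varepsilon,\qquad \chi_j=(j-1)\kappa+O(1/Q+1/L).
$$

In particular, $\chi_j>0$ for $j\ge2$ when $Q$ and $L$ are large.

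The total excess along any walk in the block is at least $-L\varepsilon=-O(1/L)$. Indeed, between two visits to position $1$ at the same level, the total excess equals the elapsed free-flow time and is positive. Deleting such portions leaves at most $L$ ramps from position $1$.

*Step 3: the equilibrium moves.* Suppose the vehicle is at position $1$ and level $l\ge Q$. Consider the $m$ routes that take a ramp and follow the new lane to $d$. They arrive after $T_0\le T$ edges. The lanes are disjoint and the total flow at each stage is $1$. The average marginal cost of these routes is therefore at most

$$
\psi(l,1)-\varepsilon+2S\kappa/m<\psi(l,1).
$$

The direct edge to $d$ has marginal cost $\psi(l,1)$, so it is not used. Thus the vehicle can arrive only from a level below $Q\le D$.

Now suppose the vehicle is at position $j\ge2$ and level $l\in[D,L-D]$. For $2\le k\le j$, let $f_k$ be the planned probability of following the current lane at least as far as position $k-1$. Set $f_{j+1}:=1$. The first ramp is taken at position $k$ with probability $f_{k+1}-f_k$. By Step 2, the NE $x$ satisfies

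$$
\begin{aligned}
p(x)-\psi(l,j)&\ge\kappa\sum_{k=2}^j\big[f_k^2+(k-1)(f_{k+1}-f_k)\big]-O(1/Q+1/L)\\
&=\tfrac34(j-1)\kappa+\kappa\sum_{k=2}^j\big(f_k-\tfrac12\big)^2-O(1/Q+1/L).
\end{aligned}
$$

For comparison, send half of the flow along the current lane. Spread the other half evenly over the $m$ immediate ramps, and let it follow those lanes to $d$. This plan has potential

$$
\psi(l,j)+\tfrac14(j-1)\kappa+\tfrac12\chi_j+O(1/m)
=\psi(l,j)+\tfrac34(j-1)\kappa+O(1/Q+1/L).
$$

Since $x$ minimizes $p$, the probability that the next move stays on the lane is

$$
f_j=\tfrac12+O\big(\sqrt{1/Q+1/L}\big), \tag{14}
$$

uniformly in $T\ge T_0$ and $\gamma\ge\gamma_0$.

*Step 4: the drift.* Suppose the vehicle enters a lane at a level in $[D,L-D]$. Let $G\in\{1,\dots,S\}$ be the number of steps until it next enters a lane. It then takes its ramp at position $T_0-G$.

If the probabilities (14) were exactly $1/2$, we would have $\mathbb EG=2-2^{1-S}$. Fix $Q$ so large that, for all large $L$, we have $\mathbb EG\le2-2^{-S}$ conditionally on any past. Since $(S-2)\kappa\ge2\tau$, the expected change of level satisfies

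$$
\mathbb E\Delta_{T_0-G}\ge\frac{Q}{S\tau}\big(S\kappa-(\kappa+\tau)\mathbb EG\big)\ge\frac{Q(\kappa+\tau)}{2^SS\tau}>0 .
$$

The changes are bounded by $D$. Hence there is $\nu>0$, independent of $L$, $T$ and $\gamma$, such that $e^{-2\nu l}$ is a supermartingale along successive lanes while $l\in[D,L-D]$.

The vehicle starts at level $L$. Whenever it enters this band from above, its level is at least $L-2D$. By optional stopping, it then leaves the band at the bottom with probability at most $e^{-2\nu(L-3D)}$. There are at most $e^{\nu L}$ entries in $e^{\nu L}$ steps. The probability of arriving within that time is therefore at most $e^{-\nu L+6\nu D}$. A union bound over the $NV$ vehicles completes the proof. ∎

*Proof of Proposition 1:* Let $w(a)$ be the minimum of $c(r)$ over routes from $a$. Call an edge out of $a$ *good* if it starts a minimizing route. If $a$ is not the destination, a good move lowers $w$ by at least $\tau_{\min}$. This follows by shifting the route as in the proof of Lemma 3 and using $\gamma\ge1$.

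We claim that every NE puts first-stage flow on a good edge. View routes as paths in the time-expanded graph, with final arcs to a common sink that carry the terminal costs. Let $r$ minimize $c$, and suppose its first arc has no flow. Let $b$ be the first vertex of $r$ after the start through which flow passes.

No arc of $r$ before $b$ carries flow, so the marginal cost of this segment equals its $c$-cost. Take a used route through $b$. By Lemma 1, its segment up to $b$ has no larger marginal cost, and hence no larger $c$-cost. Joining this segment to the rest of $r$ gives a minimizing route whose first arc carries flow. This proves the claim.

There are finitely many states and each NE set is compact. The probability of a good move is therefore bounded away from zero. Since $w\ge0$, a bounded number of consecutive good moves reaches the destination from any node. Arrival is thus almost sure. ∎

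*Proof of Theorem 3:* Set

$$
m:=125V,\qquad K:=(T-15)\kappa,\qquad u:=KV/m,\qquad \varepsilon:=(u-126\tau)/9 .
$$

By hypothesis, $\varepsilon\ge0$.

*Step 1: the schedule.* Divide time into rounds of $14$ steps. In round $r$, fleet $i$ has role $q=(i+r)\bmod 9$. The schedule repeats every $126$ steps, during which each fleet has each role once. The table gives two times, measured from the start of the round, and two constants for each role.

| Role | Joining time | Leaving time $o_q$ | $A_q$ | $B_q$ |
|---|---|---|---|---|
| Early, $0\le q\le4$ | $q$ | $9$ | $0$ | $4$ |
| Late, $5\le q\le8$ | $q$ | $q+5$ | $q-5$ | $8-q$ |

Here $A_q$ counts the late fleets that join before time $q$, and $B_q$ counts the late fleets that leave after time $o_q$. We have

$$
\sum_q(A_q+2)=24,\qquad \sum_qB_q=26. \tag{15}
$$

*Step 2: the network.* Unless stated otherwise, edges have free-flow time $\tau$ and slope $0$, and paths have disjoint interiors.

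Each fleet has its own destination and its own *ring*. The ring has layers indexed by time modulo $126$, and its edges lead from each layer to the next. The fleet starts at layer $0$. Each layer is a single node, except in rounds where the fleet has an early role $q$. There the ring forks at layer $q$ of the round into $m$ disjoint branches, which occupy layers $q+1,\dots,9$ and merge at layer $10$.

Each of the nine rounds has $m$ *corridors* with a common end node. A corridor consists of $T-15$ edges of slope $\kappa$. In each round, the fleet in role $q$ has two exits from its ring.

- The *shared exit* leaves the ring at time $o_q$. Feeder paths of $14-o_q$ edges lead to the corridor entrances. For an early fleet, branch $j$ feeds only corridor $j$. For a late fleet, the ring node feeds every corridor. A path of $q+1$ edges leads from the common end node to the fleet's destination, which is reached at time $q+T$.
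- The following *private exit* leaves the ring at the fleet's next joining time, $14+q'$, where $q'$ is its next role. It is a path of $T+o_q-14-q'\ge T-13$ edges, and reaches the destination at time $o_q+T$.

All shared exits enter the corridors at time $14$. Each corridor therefore acts as one road of slope $K$. For strong connectivity, add a path of $T$ edges from each destination to a new node, and join that node to the nine origins.

From a ring, the only routes that end at the fleet's destination are those that take one of its exits. An exit is *open* at time $t$ if it leaves the ring at time $t$ or later and arrives by time $t+T$. The shared exit is open during $[q,o_q]$, and the following private exit during $[o_q,14+q']$.

A fleet thus has exactly one open exit, except at its joining and leaving times. At those times it has two: the old one, which leaves the ring immediately, and a new one, which leaves it later.

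*Step 3: the free-flow times.* Define the *price* $P$ of an exit as its free-flow time plus $\tau$ times the absolute time at which it leaves the ring. From layer $t$, a route through that exit has free-flow time $P-t\tau$. We choose the free-flow times of the exits' last edges so that

$$
\begin{aligned}
P(\text{shared})&=P(\text{preceding private})-\tfrac{25}{24}(A_q+2)u,\\
P(\text{following private})&=P(\text{shared})+B_qu-\varepsilon .
\end{aligned} \tag{16}
$$

By (15), the price increases over nine rounds by $-25u+26u-9\varepsilon=126\tau$. This is exactly the increase caused by taking the same physical exit one lap later. Hence (16) is consistent around each ring.

Adding a constant to all prices preserves (16). We can therefore make all last edges have free-flow times in $[H,H+C]$, where $H\ge\tau$ is arbitrary and $C$ is independent of $H$. Under any plan, an open exit then has marginal cost at most $H+C'$, with $C'$ also independent of $H$. A route that does not end at its destination has terminal cost at least $\gamma_0H$. Choose $H>C'/(\gamma_0-1)$. Then only routes through open exits can have least marginal cost.

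*Step 4: nobody leaves a ring.* Suppose inductively that all vehicles are on layer $t$ of their rings at time $t$. It suffices to show that a fleet at a joining or leaving time puts no flow on its old exit.

*Joining times.* Let fleet $i$ have role $q$, and consider time $q$ of the round. The early fleets that have already joined are past their forks. Each of their vehicles can reach just one corridor of this round. At least $m-5V=120V$ corridors therefore carry none of their flow.

Only fleet $i$ and $A_q$ late fleets can use these corridors. If fleet $i$ put positive flow on its old private exit, the sum of $X+x^i$ over these corridors would be strictly less than $(A_q+2)V$. One of them would satisfy

$$
K(X+x^i)<\frac{K(A_q+2)}{120}=\frac{25}{24}(A_q+2)u .
$$

Fleet $i$ can still reach every corridor. By (16), this one would have strictly smaller marginal cost than the private exit, contradicting Lemma 1.

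*Leaving times.* Consider time $o_q$ of the round. Form a plan in which the $B_q$ remaining late fleets spread evenly over all $m$ corridors. All other fleets, including those now leaving, take their private exits.

The remaining late fleets have equal marginal costs on all corridors. For a leaving fleet, every reachable corridor has marginal cost $P(\text{shared})-t\tau+B_qu$. By (16), this is at least the marginal cost of its new private exit. The plan is therefore an NE. By item 3 of Lemma 1, the leaving fleets have zero corridor flow in every NE.

In all cases, the first-stage flow stays on the rings. Every possible draw thus moves every vehicle to layer $t+1$, and no vehicle ever arrives. ∎
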